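# Evolutionary Algorithms and Submodular Functions: Long Tails Help, Heavy Tails Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedrich, Göbel, Quinzan and Wagner showed that the (1+1) Evolutionary Algorithm (EA) approximates every non-negative submodular function within ratio $1/3-o(1)$, if the number of flipped bits follows a power law on $\{1,\dots,n\}$. Their ratio is the same for every exponent $\beta>1$. We ask how the true ratio depends on the exponent and on the cut-off of the power law.

We find a threshold at $\beta=2$. For $1<\beta\le 2$ the ratio is exactly $1/3$, even for the weighted maximum directed cut problem and from a uniformly random start. With high probability the algorithm walks into a trap that holds it for exponential time, on graphs where standard bit mutation finds a cut almost twice as large. For every $\beta>2$ the expected ratio for maximum directed cut exceeds $1/3$ by a constant.

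We also determine the exact ratio guaranteed from an arbitrary start when up to $\rho n$ bits can be flipped. It equals $1/\big(2/\rho+\max\{0,\,2-(2-\rho)^2\}\big)$. In particular, it is $1/4$ for the fast mutation operator of Doerr et al., and it reaches $1/3$ only at $\rho=1$.

## 1 Introduction

The mutation operator of the (1+1) EA decides how far an offspring lies from its parent. Standard bit mutation flips each of the $n$ bits with probability $1/n$, so it almost never moves far. Doerr et al. [4] proposed the operator $\mathsf{fmut}_\beta$, which draws a mutation rate of at most $1/2$ from a power law with exponent $\beta$, and they recommended $\beta=1.5$. Friedrich et al. [6] proposed the operator $\mathsf{pmut}_\beta$, which draws the number of flipped bits from a power law on all of $\{1,\dots,n\}$.

The main application in [6] is the maximization of non-negative submodular functions. Feige et al. [5] proved that a local optimum or its complement is a $1/3$-approximation. Since $\mathsf{pmut}_\beta$ can flip all bits at once, the (1+1) EA essentially inherits this ratio. Qian et al. [11] obtain the same ratio for a multi-objective EA that evaluates complements explicitly. Specialized algorithms reach $1/2$ [2], which is optimal with polynomially many evaluations [5].

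The analysis in [6] uses only 1-bit flips and $n$-bit flips. It leaves open whether the intermediate jumps, or the random start, give a better ratio. A bad local optimum does not settle this. The optimum has to resist jumps of every length, and the algorithm has to arrive there.

A power-law operator has two parameters. The cut-off says how *long* its tail is, and the exponent says how *heavy* it is. We show that they affect the approximation ratio in opposite ways.

#### The Length of the Tail

In Section 3 we consider operators that can flip up to $\rho n$ bits. We prove that the best ratio guaranteed in polynomial time from every start is exactly

$$\alpha(\rho)=\frac{1}{2/\rho+\max\{0,\;2-(2-\rho)^2\}} .$$

This function is strictly increasing, with $\alpha(1/2)=1/4$ and $\alpha(1)=1/3$. It separates $\mathsf{pmut}_\beta$ from $\mathsf{fmut}_\beta$.

The proof uses the four-block decomposition of Feige et al. [5] and of Oveis Gharan and Vondrák [10]. Those works run local search on a noisy version of the objective, whereas here noise only generates candidates. Our breakpoint $2-\sqrt2$ also occurs in [10].

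#### The Weight of the Tail

Our main result, in Section 4, concerns the uniformly random start. For every $1<\beta\le2$ and $\varepsilon>0$ we construct weighted digraphs on which both power-law operators, with high probability, stay below ratio $1/3+\varepsilon$ for $e^{\Omega(n)}$ steps. For $\beta<2$, polynomially many restarts do not help. On the other hand, for every $\beta>2$ the operator $\mathsf{pmut}_\beta$ beats $1/3$ in expectation on all large digraphs.

The closest earlier result is due to Lengler [9]. He shows that exponents below $2$ make the (1+1) EA exponentially slow on certain artificial monotone functions. We use an effect known from that work and from Doerr et al. [3]: bits of large weight decide whether an offspring is accepted, and bits of small weight are carried along. There, the effect destroys earlier progress. Here, it lets the instance prescribe the *order* in which vertices are decided. The EA then resembles the greedy online algorithm for maximum directed cut, for which Bar-Noy and Lampis [1] obtain the ratio $1/3$.

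Table 1 summarizes our results.

| Operator | Arbitrary start, submodular functions | Random start, Max-Di-Cut | Cut found on the graph of Section 4.1 (optimum $\approx3$) |
|---|---|---|---|
| standard bit mutation | $0$ | | $\ge 2$ |
| $\mathsf{fmut}_\beta$, $1<\beta\le2$ | $1/4$ | $\le 1/3$ | $\approx1$ |
| $\mathsf{pmut}_\beta$, $1<\beta\le2$ | $1/3$ | $1/3$ | $\approx1$ |
| $\mathsf{pmut}_\beta$, $\beta>2$ | $1/3$ | $\ge \frac13+\frac1{40\,\zeta(\beta-1)}$ | $\ge2$ |

*Table 1. Performance of the (1+1) EA in polynomial time. The lower bound $1/3$ for $\mathsf{pmut}_\beta$ is from [6].*

## 2 Preliminaries

### 2.1 The (1+1) EA and unbiased mutations.

We identify bit strings with subsets of a set $V$ of size $n$. We write $\oplus$ for symmetric difference and $x^+=\max\{x,0\}$.

An *unbiased mutation operator* is given, for each $n$, by a distribution $(p_0,\dots,p_n)$. In step $t$, the (1+1) EA draws $k$ from this distribution and then a uniformly random $k$-element set $K_t\subseteq V$, independently of the past. The offspring is $Y_t=X_{t-1}\oplus K_t$. The algorithm sets $X_t=Y_t$ if $f(Y_t)\ge f(X_{t-1})$, and $X_t=X_{t-1}$ otherwise. A *random start* means that $X_0$ is uniform.

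Fix $\beta>1$. The operator $\mathsf{pmut}_\beta$ has $p_k\propto k^{-\beta}$ for $1\le k\le n$. The operator $\mathsf{fmut}_\beta$ draws an integer $1\le j\le n/2$ with probability proportional to $j^{-\beta}$ and flips each bit independently with probability $j/n$. Both normalizing constants are at most $\zeta(\beta)$.

**Definition 1.** An operator has *reach* $\rho\in(0,1]$ if

- (R1) there is a constant $s$ such that $p_k\ge n^{-s}$ for all $1\le k\le\rho n$ and all large $n$;
- (R2) for every constant $\xi>0$ we have $\sum_{k>(\rho+\xi)n}p_k\le e^{-\Omega(n)}$.

A power law cut off at $\rho n$ has reach $\rho$, so $\mathsf{pmut}_\beta$ has reach $1$. The operator $\mathsf{fmut}_\beta$ has reach $1/2$. Indeed, (R1) holds because $k$ is a mode of $\mathrm{Bin}(n,k/n)$, and (R2) follows from Hoeffding's inequality.

We measure the weight of the tail by the truncated mean $\lambda(L)=\sum_{k\le L}kp_k$. For $L\le n$, both power-law operators satisfy

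$$\lambda(L)\ge\frac1{2\zeta(\beta)}\sum_{1\le j\le L/2}j^{1-\beta}.\tag{1}$$

This is immediate for $\mathsf{pmut}_\beta$. For $\mathsf{fmut}_\beta$, let $Z\sim\mathrm{Bin}(n,j/n)$ with $j\le L/2$. Markov's inequality gives $\mathbb E[Z\,\mathbf 1_{Z\le L}]=j\Pr(1+\mathrm{Bin}(n-1,j/n)\le L)\ge j/2$, and (1) follows.

**Definition 2.** For a constant $\kappa\in(0,1]$, an operator is *$\kappa$-light* if $p_1\ge\kappa\max\{1,\lambda(n)\}$ for all large $n$.

Standard bit mutation is $(1/e)$-light. For $\beta>2$, the operator $\mathsf{pmut}_\beta$ is $(1/\zeta(\beta-1))$-light.

### 2.2 Submodular functions and directed cuts.

A function $f:2^V\to\mathbb R_{\ge0}$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. We denote a maximizer by $O$ and put $\mathrm{OPT}=f(O)$. In Max-Di-Cut we are given a loopless digraph with non-negative arc weights, and $f(S)$ is the weight of the arcs leaving $S$. This function is submodular.

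Let $\Delta(S)=\sum_{i\in V}\big(f(S\oplus\{i\})-f(S)\big)^+$. By submodularity, the gain from adding $O\setminus S$ to $S$ is at most the sum of the single-element gains. The same holds for removing $S\setminus O$. Hence

$$f(S\cup O)+f(S\cap O)\le 2f(S)+\Delta(S).\tag{2}$$

For a set $W$, let $W(p)$ contain each element of $W$ independently with probability $p$.

**Lemma 3 (Lemma 2.2 in Feige et al. [5]).** If $g$ is submodular on $2^W$, then $\mathbb E[g(W(p))]\ge(1-p)g(\emptyset)+p\,g(W)$.

### 2.3 Probabilistic tools.

We use three standard facts.

- *Hoeffding's inequality* [8]. Consider $k$ values from an interval of length $\ell$, drawn independently or without replacement. Their sum deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/(k\ell^2)}$.
- *Chernoff's bound.* Suppose that each of $T$ trials succeeds with probability at least $q$, conditionally on the past. Then at most $(1-\delta)qT$ trials succeed with probability at most $e^{-\delta^2qT/2}$.
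- *Additive drift* [7]. If the expected fitness gain per step is at least $\delta$ until a target is reached, then the expected time to reach it is at most $\mathrm{OPT}/\delta$.

The *density* of $X$ on $W$ is $|X\cap W|/|W|$. Its *imbalance* is $s_W(X)=2|X\cap W|/|W|-1$. The first of the next two lemmas is the usual counting argument for comparison-based algorithms.

**Lemma 4.** Consider a random start, any fitness function and any unbiased operator. Let $T\le\eta^2|W|$. With probability at least $1-2e^{-\eta^2|W|}$, all of $X_0,Y_1,\dots,Y_T$ have density within $\eta$ of $1/2$ on $W$.

*Proof.* Condition on $K_1,\dots,K_T$. Each of these points equals $X_0\oplus\bigoplus_{t\in I}K_t$ for some $I\subseteq\{1,\dots,T\}$. For fixed $I$ this set is uniform. By Hoeffding's inequality and a union bound, the failure probability is at most $2^T\cdot2e^{-2\eta^2|W|}$. $\square$

**Lemma 5.** For any parent $X$ and any unbiased operator, the offspring $Y$ satisfies $|s_W(Y)|\le|s_W(X)|+\xi$ with probability at least $1-2e^{-\xi^2|W|^2/(8n)}$.

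*Proof.* Condition on the size $k$ of the flipped set $K$. Let $\sigma_i$ be $1$ on $W\cap X$, $-1$ on $W\setminus X$, and $0$ elsewhere. Then $s_W(Y)=s_W(X)-\frac2{|W|}\sum_{i\in K}\sigma_i$, which has mean $(1-2k/n)s_W(X)$. Since $|1-2k/n|\le1$, the claim follows from Hoeffding's inequality. $\square$

## 3 The Unconstrained Submodular Maximization Problem

In this section the start is arbitrary. For $p\in(0,1]$ write $q=1-p$. Then $1/\alpha(p)$ is the maximum of

$$Q_0(p)=2/p\qquad\text{and}\qquad Q_1(p)=2/p+p^2-2q^2 .$$

We have $Q_1(p)>Q_0(p)$ exactly when $p>2-\sqrt2$. Both functions are strictly decreasing, since $Q_1'(p)=2(2-p)-2/p^2<0$ for $p<1$. Thus $\alpha$ is continuous and strictly increasing, and $\alpha\le1/3$.

### 3.1 Long tails are useful.

We first show that a solution of ratio below $\alpha(p)$ can be improved, either by a single flip or by noise of rate $p$.

**Lemma 6.** For every non-negative submodular $f$, every $S\subseteq V$ and every $p\in(0,1]$,

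$$\Delta(S)+\mathbb E[f(S\oplus V(p))]-f(S)\ \ge\ p^2\Big(\mathrm{OPT}-\frac{f(S)}{\alpha(p)}\Big).$$

*Proof.* Partition $V$ into $A=S\cap O$, $B=S\setminus O$, $C=O\setminus S$ and $D=V\setminus(S\cup O)$. We write unions by juxtaposition, so that $S=AB$ and $O=AC$. Put

$$s_1=\tfrac{f(A)+f(ABC)}2,\quad s_2=\tfrac{f(B)+f(ABD)}2,\quad s_3=\tfrac{f(C)+f(ACD)}2,\quad s_4=\tfrac{f(BC)+f(AD)}2,\quad s_5=f(CD).$$

Each block lies inside $S$ or outside $S$. So when the flips in the other blocks are fixed, $f$ is a submodular function of the set flipped in one block. Apply Lemma 3 to the four blocks in turn. This shows that the expectation does not increase if we flip whole blocks, independently with probability $p$. Dropping some non-negative terms, we get

$$\mathbb E[f(S\oplus V(p))]\ge q^4f(S)+2pq^3(s_1+s_2)+p^2q^2(\mathrm{OPT}+2s_4)+2p^3q\,s_3+p^4s_5.\tag{3}$$

Submodularity and non-negativity give the following inequalities.

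- $s_1+s_2\ge f(S)$, from the pairs $(A,B)$ and $(ABC,ABD)$.
- $s_1+s_3\ge\mathrm{OPT}$, from the pairs $(A,C)$ and $(ABC,ACD)$.
- $s_4+s_5\ge s_3$, from the pairs $(BC,CD)$ and $(AD,CD)$.
- $\mathrm{OPT}+s_5\ge2s_3$, from the pair $(AC,CD)$.

In particular, $s_4+s_5\ge\mathrm{OPT}-s_1$ and $s_5\ge\mathrm{OPT}-2s_1$. Let $\mu=(p^2-2q^2)^+$, so that $0\le p^2-\mu\le2q^2$. Then

$$2q^2s_4+p^2s_5\ge(p^2-\mu)(s_4+s_5)+\mu s_5\ge p^2\,\mathrm{OPT}-(p^2+\mu)s_1 .$$

Substituting into (3) yields

$$\mathbb E[f(S\oplus V(p))]\ge(q^4+2pq^3)f(S)+p^2\,\mathrm{OPT}-p^2(2pq+p^2+\mu)\,s_1 .$$

We have $p^2(2pq+p^2+\mu)\le2$, and $s_1\le f(S)+\Delta(S)/2$ by (2). Also $q^4+2pq^3-2p^3q-p^4=1-2p$. So the right-hand side is at least

$$p^2\,\mathrm{OPT}+(1-2p-p^2\mu)f(S)-\Delta(S).$$

Since $1/\alpha(p)=2/p+\mu$, the lemma follows. $\square$

**Theorem 7.** Suppose that the operator satisfies (R1), and fix $\varepsilon>0$. On every non-negative submodular function and from every start, the (1+1) EA finds an $(\alpha(\rho)-\varepsilon)$-approximation in expected time $\mathcal O(n^{s+1})$.

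*Proof.* Fix $p\in(0,\rho)$ with $\alpha(p)\ge\alpha(\rho)-\varepsilon/2$. Suppose that the current solution $S$ has $f(S)<(\alpha(\rho)-\varepsilon)\mathrm{OPT}$. Then the right-hand side in Lemma 6 is at least $p^2\varepsilon\,\mathrm{OPT}$.

Let $g_k$ be the expectation of $(f(S\oplus K)-f(S))^+$ for a uniform $k$-set $K$, and let $g=\max_{1\le k\le\rho n}g_k$. We have $\Delta(S)=ng_1$ and $\Pr(|V(p)|>\rho n)\le e^{-\Omega(n)}$. Hence the left-hand side in Lemma 6 is at most $(n+1)g+e^{-\Omega(n)}\mathrm{OPT}$.

It follows that $g=\Omega(\mathrm{OPT}/n)$. The expected gain in one step is at least $n^{-s}g$, and we conclude by additive drift. $\square$

### 3.2 A matching upper bound on the ratio.

**Theorem 8.** Suppose that the operator satisfies (R2), and fix $\varepsilon>0$. For $n$ divisible by $4$ there are a non-negative submodular $f$ and a set $S$ with $f(S)\le(\alpha(\rho)+\varepsilon)\mathrm{OPT}$ such that the following holds. With probability $1-e^{-\Omega(n)}$, the (1+1) EA started at $S$ stays at $S$ for $e^{\Omega(n)}$ steps.

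*Proof.* Let $Q=1/\alpha(\rho)\ge3$. On $[0,1]^4$ define

$$h(a,b,c,d)=\begin{cases}a(1-d)+(Q-1)\,c(1-b)&\text{if }\rho\le2-\sqrt2,\\[2pt](a+c-ac)(1-bd)+(Q-2+a-d)\,c(1-b)&\text{otherwise.}\end{cases}$$

This function is multilinear and takes values in $[0,Q]$. Its mixed second derivatives are non-positive. This is clear in the first case. In the second case they are

$$h_{ab}=-(1-c)d-c,\qquad h_{ac}=-b(1-d),\qquad h_{ad}=-(1-c)b,$$
$$h_{bc}=-(1-a)d-(Q-2+a-d),\qquad h_{bd}=-a(1-c),\qquad h_{cd}=-(1-a)b-(1-b).$$

We have $h(1,1,0,0)=1$ and $h(1,0,1,0)=Q$. At the four corners adjacent to $(1,1,0,0)$ we have $h\le1$. Let $i=0$ in the first case and $i=1$ in the second, so that $Q=Q_i(\rho)$. Expanding gives

$$h(1-p,1-p,p,p)=1+p^2\big(Q-Q_i(p)\big)\le1\qquad\text{for }0<p\le\rho.\tag{4}$$

Split $V$ into blocks $A,B,C,D$ of size $n/4$, and let $S=A\cup B$. If $X$ has densities $a,b,c,d$ on the blocks, put

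$$f(X)=h(a,b,c,d)+\varepsilon\,(1-|X\oplus S|/n).$$

All second derivatives of $h$ are non-positive and the last term is modular, so $f$ is submodular. Moreover $f(S)=1+\varepsilon$ and $\mathrm{OPT}\ge Q$, which gives the stated ratio. Now consider an offspring of $S$ with $k\ge1$ flipped bits.

Suppose that $k/n<\varepsilon/(8Q)$. Let $t_1,\dots,t_4$ be the flipped fractions of the blocks, which sum to $4k/n$. By multilinearity, the value of $h$ is its expectation at the random corner obtained from $(1,1,0,0)$ by flipping coordinate $j$ independently with probability $t_j$. Two or more coordinates flip with probability at most $(4k/n)^2/2$. Hence $h\le1+8Q(k/n)^2<1+\varepsilon k/n$, and the offspring is rejected.

Suppose that $k/n\ge\varepsilon/(8Q)$. Then the modular term loses at least $\varepsilon^2/(8Q)$. Fix $\xi>0$. Except with probability $e^{-\Omega(n)}$, we have $k\le(\rho+\xi)n$ and $|t_j-k/n|\le\xi$ for all $j$. The densities are then within $2\xi$ of a point covered by (4). For small enough $\xi$, uniform continuity gives $h<1+\varepsilon^2/(8Q)$, and the offspring is rejected.

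A union bound over the steps completes the proof. $\square$

Theorems 7 and 8 show that $\alpha(\rho)$ is the exact guarantee of every operator of reach $\rho$. Standard bit mutation satisfies (R2) for all $\rho>0$, so it guarantees no constant ratio from an arbitrary start. Every unbiased operator satisfies (R2) for $\rho=1$, so none guarantees more than $1/3$.

## 4 The Maximum Directed Cut Problem

From now on the start is random. A trap is no longer enough. We need a path from the centre of the cube into the trap, and long jumps must be useless along the whole path.

### 4.1 The hard instance.

Fix $0<\gamma\le1/100$ and an integer $L\ge1$. Throughout, $n$ is large in terms of $\gamma$ and $L$. Put

$$\omega=\gamma^4,\qquad m=\Big\lfloor\frac{\omega n}{24L}\Big\rfloor,\qquad N=n-2m-2\ge n/2 .$$

The digraph $G_n(\gamma,L)$ has blocks $A$ and $C$ of size $m$, a block $D$ of size $N$, and two further vertices $\mathsf b$ and $\mathsf z$. It contains all arcs of the following types.

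| Arcs | $A\to\mathsf b$ | $\mathsf b\to C$ | $C\to D$ | $\mathsf b\to\mathsf z$ | $A\to\mathsf z$ | ordered pairs in $A\cup C$ | ordered pairs in $D$ |
|---|---|---|---|---|---|---|---|
| Weight of each | $\frac1m$ | $\frac{1+\omega}m$ | $\frac2{mN}$ | $\gamma$ | $\frac\omega m$ | $\frac\gamma{m^2}$ | $\frac{4\gamma}{N^2}$ |

If $1/\gamma$ is an integer, scaling turns this graph into an unweighted multigraph of polynomial size.

For a set $X$, let $a,c,d$ be its densities on $A,C,D$. Let $b,z\in\{0,1\}$ indicate whether it contains $\mathsf b$ and $\mathsf z$. Put

$$u=a+c-1=s_{A\cup C}(X),\qquad v=1-2d=-s_D(X).$$

The cut function is $f=g+r$, where

$$\begin{aligned}g&=a(1-b)+b(1-c)+2c(1-d)=1+(1-b)u+cv,\\ r&=\gamma\,b(1-z)+\gamma\,(2-u^2-v^2)+\omega\big(b(1-c)+a(1-z)\big).\end{aligned}\tag{5}$$

In particular, $\mathrm{OPT}\ge f(A\cup C)\ge3$.

The main term $g$ equals $1$ whenever $u=v=0$, and by Lemma 5 a mutation of any length nearly preserves this condition. Real progress comes from removing vertices of $D$ while $c$ is large. The small term $r$ instead rewards emptying $C$, which removes that incentive. A single vertex of $C$ outweighs $L$ vertices of $D$. So it can move in mutations of up to $L$ bits, and a heavy tail lets $C$ win the race.

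Call $X$ *locked* if $(b,z)=(1,0)$. Let $f^*=1+3\gamma+2\omega\le1+4\gamma$. By (5), a locked set has $f=f^*-\Gamma$, where

$$\Gamma=\gamma(u^2+v^2)+\omega(1-a)+(\omega-v)c.\tag{6}$$

A set that is not locked has

$$f\le f^*-\gamma+|u|+|v|.\tag{7}$$

We use three more terms.

- A set is *safe* if it is locked, $|v|\le\omega/4$ and $\Gamma\le2\omega$.
- A set is *trapped* if it is safe and $\Gamma\le\gamma\omega^2/16$.
- A step is *typical* if, for the offspring, each of $|u|$ and $|v|$ exceeds its value for the parent by at most $\omega/4$.

**Lemma 9.** Every safe set has $\Gamma\ge0$. After a typical step from a safe set, the current solution is locked and $\Gamma$ has not increased. After a typical step from a trapped set, the current solution is trapped.

*Proof.* By (6), a locked set with $|v|\le\omega/2$ has $\Gamma\ge\gamma(u^2+v^2)\ge0$. Thus a safe parent $X$ has $|u|\le\sqrt{2\omega/\gamma}\le\gamma/4$. If its typical offspring $Y$ is not locked, then (7) gives

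$$f(Y)\le f^*-\tfrac34\gamma+\tfrac34\omega<f^*-2\omega\le f(X),$$

and $Y$ is rejected. This proves the second claim.

If $X$ is trapped and $Y$ is accepted, then $Y$ is locked with $|v(Y)|\le\omega/2$. Hence $\gamma\,v(Y)^2\le\Gamma(Y)\le\gamma\omega^2/16$. So $|v(Y)|\le\omega/4$, and $Y$ is trapped. $\square$

### 4.2 Heavy tails are harmful.

Set $\eta=\omega/100$, $\theta=\gamma\omega/100$ and $M=144/(\eta^2\theta)$. These constants depend on $\gamma$ but not on $L$.

**Theorem 10.** There is a constant $\nu=\nu(\gamma,L)>0$ such that the following holds for all large $n$ and every unbiased operator with $\lambda(L)\ge M$. With probability at least

$$1-2e^{-\nu\lambda(n/2)}-e^{-\nu n},$$

the (1+1) EA with a random start finds no cut of $G_n(\gamma,L)$ of weight above $1+4\gamma$ within $e^{\nu n}$ steps.

*Proof.* Let $T_1=\lfloor\eta^2m\rfloor$ and $T_2=\lfloor\eta^2N\rfloor$, so that $T_2-T_1\ge\eta^2n/4$. Let $\mathcal E$ be the event that all of the following hold.

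1. Up to step $T_1$, all parents and offspring have $a$ and $c$ within $\eta$ of $1/2$.
2. Up to step $T_2$, all parents and offspring have $|v|\le2\eta$.
3. The first $e^{\nu n}$ steps are typical.

Both $m$ and $N$ are linear in $n$. By Lemmas 4 and 5, $\mathcal E$ has probability at least $1-e^{-2\nu n}$ if $\nu$ is small enough.

We divide the run into three phases. The solution becomes safe in Phase 1, becomes trapped in Phase 2, and stays trapped in Phase 3.

*(Phase 1)* Define the level of a set as $\ell=b+1-z\in\{0,1,2\}$. On $\mathcal E$, every set seen up to step $T_1$ has $|u|,|v|\le2\eta$. By (5) it satisfies

$$\Big|f-\Big(1+2\gamma+\gamma\,b(1-z)+\frac\omega2\ell\Big)\Big|\le4\eta+8\gamma\eta^2+2\omega\eta\le\frac\omega{20}.\tag{8}$$

So in this phase $f\le f^*$, offspring of higher level are accepted, and offspring of lower level are rejected.

Below level $2$, the level rises if one specified vertex among $\mathsf b,\mathsf z$ flips and the other does not. In each step, conditionally on the past, this has probability

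$$\pi=\sum_kp_k\frac{k(n-k)}{n(n-1)}\ge\frac{\lambda(n/2)}{2n}.$$

One such flip in each half of the phase suffices to reach level $2$. Hence the probability that $\mathcal E$ holds and $X_{T_1}$ is not locked is at most $2(1-\pi)^{\lfloor T_1/2\rfloor}$. This is at most $2e^{-\nu\lambda(n/2)}$ for small $\nu$. If $\mathcal E$ holds and $X_{T_1}$ is locked, then $X_{T_1}$ is safe by (8).

*(Phase 2)* Suppose that $\mathcal E$ holds and $X_{T_1}$ is safe. By Lemma 9 and property 2, the solution stays safe up to step $T_2$.

Call a safe set *active* if $\max\{1-a,c\}>\theta$. A safe set that is not active has $|u|=|c-(1-a)|\le\theta$. If it also has $|v|\le2\eta$, then

$$\Gamma\le\gamma\theta^2+4\gamma\eta^2+2\omega\theta+2\eta\theta<\gamma\omega^2/16,$$

so it is trapped. It remains to show that the solution is unlikely to stay active throughout the phase.

Let $X$ be active. If $u\ge0$, call the vertices of $X\cap C$ *good*. If $u<0$, call the vertices of $A\setminus X$ good. In both cases there are $m\max\{1-a,c\}>\theta m$ good vertices. Flipping one of them increases $u^2$ by at most $1/m^2$. By (6), it therefore decreases $\Gamma$ by at least

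$$\frac{3\omega}{4m}-\frac{\gamma}{m^2}\ge\frac\omega{2m}.$$

Flipping one vertex of $D$, in any locked set, changes $\Gamma$ by at most $2(1+2\gamma)/N\le6/n$.

Call a step *favorable* if it flips at most $L$ vertices, one of which is good while all others lie in $D$. By the choice of $m$, a favorable step decreases $\Gamma$ by at least

$$\frac\omega{2m}-\frac{6L}n\ge\frac\omega{4m},$$

and so it is accepted.

Let $k\le L$. A uniform $k$-set contains a given good vertex with probability $k/n$. Given this, its other elements all lie in $D$ with probability at least $1-L(2m+1)/(n-1)\ge1/2$. These events are disjoint for different good vertices. So a step from an active set is favorable with probability at least

$$\sum_{k\le L}p_k\,\theta m\,\frac k{2n}\ge\frac{\theta mM}{2n}.$$

Count a step $t\in(T_1,T_2]$ as a success if $X_{t-1}$ is not active or the step is favorable. The last bound holds for the success probability given any past, without conditioning on $\mathcal E$. We have $(T_2-T_1)\,\theta mM/(2n)\ge18m$. By Chernoff's bound, there are more than $8m$ successes with probability at least $1-e^{-2m}$.

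On the other hand, while the solution stays safe, $\Gamma$ is non-increasing and lies in $[0,2\omega]$. So at most $8m$ steps are favorable. Hence the probability that $\mathcal E$ holds, $X_{T_1}$ is safe and no trapped set is reached by step $T_2$ is at most $e^{-2m}$.

*(Phase 3)* By Lemma 9 and property 3, a trapped solution remains trapped up to step $e^{\nu n}$.

In all three phases the fitness is at most $f^*\le1+4\gamma$. Adding the failure probabilities, and decreasing $\nu$ if necessary, proves the theorem. $\square$

The hypothesis only asks for a large truncated mean. For power laws, the sum in (1) diverges exactly when $\beta\le2$.

**Corollary 11.** Let $1<\beta\le2$ and $\varepsilon>0$. There are weighted digraphs on which the (1+1) EA with $\mathsf{pmut}_\beta$ or $\mathsf{fmut}_\beta$ and a random start finds no $(1/3+\varepsilon)$-approximation within $e^{\Omega(n)}$ steps. This holds with probability $1-e^{-\Omega(n^{2-\beta})}$ if $\beta<2$, and with probability $1-n^{-\Omega(1)}$ if $\beta=2$.

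*Proof.* Take $\gamma\le\min\{\varepsilon/2,1/100\}$. By (1) there is a constant $L$ with $\lambda(L)\ge M$. Again by (1), $\lambda(n/2)$ is $\Omega(n^{2-\beta})$ for $\beta<2$ and $\Omega(\log n)$ for $\beta=2$. Apply Theorem 10 and recall that $\mathrm{OPT}\ge3$. $\square$

### 4.3 A comparison with light tails.

On the same graphs, light operators such as standard bit mutation avoid the trap.

**Theorem 12.** Fix $\varepsilon\in(0,1)$ and a $\kappa$-light operator. Let $\gamma\le\varepsilon\kappa/6000$, and let $L$ be any constant. With probability at least $1-\varepsilon-o(1)$, the (1+1) EA with a random start finds a cut of $G_n(\gamma,L)$ of weight at least $2$ within $n^5$ steps.

*Proof.* In (5) we have $0\le r\le4\gamma$. The derivatives of $r$ in $a$, $c$ and $d$ have absolute value at most $4\gamma$.

*(Phase 1)* With probability $1-o(1)$, the densities of $X_0$ are within $\eta$ of $1/2$. In that case $f(X_0)\ge1$ by (8).

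Let $T=\lfloor\varepsilon n/(20\lambda(n))\rfloor$, which is $\Omega(n)$. A vertex lies in $K_1\cup\dots\cup K_T$ with probability at most $\varepsilon/20$. By Markov's inequality, with probability at least $1-\varepsilon$ this union covers at most a tenth of $C$ and at most a tenth of $D$. Then $c,d\ge1/3$ up to step $T$.

Whenever $c,d\ge1/3$, a step removes one vertex of $D$ and flips nothing else with probability at least $p_1/6$. Such a step gains at least $(2c-4\gamma)/N\ge1/(2n)$. By Chernoff's bound, up to an additional failure probability $o(1)$, there are at least $p_1T/7$ such steps. Hence

$$f(X_T)\ge1+\frac{p_1T}{14n}\ge1+\frac{\varepsilon\kappa}{300}\ge1+20\gamma .$$

*(Phase 2)* The function $f$ takes $\mathcal O(n^3)$ values, and each single flip has probability at least $\kappa/n$. So the algorithm reaches a local optimum with respect to single flips within $\mathcal O(n^4)$ further steps in expectation. It does so before step $n^5$ with probability $1-o(1)$. At this optimum $g\ge1+16\gamma$.

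If $b=1$, then $cv\ge16\gamma$. Hence $\partial g/\partial c=v\ge16\gamma$ and $\partial g/\partial d=-2c\le-16\gamma$. Local optimality forces $c=1$ and $d=0$, so $g=2$.

If $b=0$, then $\partial g/\partial a=1$ forces $a=1$. Thus $2c(1-d)\ge16\gamma$, so $\partial g/\partial c=2(1-d)\ge16\gamma$ and $\partial g/\partial d\le-16\gamma$. Again $c=1$ and $d=0$, so $g=3$. $\square$

### 4.4 The threshold is sharp.

Finally, we show that no digraph holds $\mathsf{pmut}_\beta$ at ratio $1/3$ when $\beta>2$. For cuts, the complement argument is tight only if a random set already has ratio $1/3$. In that case a light tail makes definite progress at the beginning of the run.

**Lemma 13.** Let $f$ be the cut function of a digraph of total arc weight $w$. For every $S\subseteq V$,

$$\Delta(S)+f(V\setminus S)-f(S)\ge2\,\mathrm{OPT}-w-2f(S).$$

*Proof.* By (2) it suffices to show that

$$f(S\cup O)+f(S\cap O)+f(V\setminus S)-f(S)+w\ge2f(O).$$

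By linearity we may consider a single arc $(i,j)$ of weight $1$. If it does not leave $O$, the inequality follows from $w\ge f(S)$. If it leaves $O$, let $x_i,x_j$ indicate membership in $S$. The left-hand side is then $(1-x_j)+x_i+(x_j-x_i)+1=2$. $\square$

**Theorem 14.** Consider a $\kappa$-light operator with $\tau=\min\{p_1/n,\,p_n\}>0$, and let $T=\lceil(\ln n)/\tau\rceil$. For all large $n$ and every weighted digraph on $n$ vertices, the (1+1) EA with a random start satisfies

$$\mathbb E[f(X_T)]\ge\Big(\frac13+\frac\kappa{40}\Big)\mathrm{OPT}.$$

*Proof.* Scale the weights so that $\mathrm{OPT}=1$. Write $\varphi_t=\mathbb E[f(X_t)]$, $\varphi=\varphi_T$ and $\lambda=\lambda(n)$. The sequence $\varphi_t$ is non-decreasing, and $\varphi_0=w/4$. We may assume that $\varphi<1/2$. We derive two lower bounds on $\varphi$.

First, consider 1-bit flips and $n$-bit flips. By Lemma 13,

$$\varphi_{t+1}-\varphi_t\ge2\tau\,(1-2\varphi_0-\varphi_t).$$

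Since $(1-2\tau)^T\le n^{-2}$, it follows that

$$\varphi\ge1-2\varphi_0-n^{-2}.\tag{9}$$

Second, consider an arc $(i,j)$ leaving $O$. It leaves $X_t\cup O$ if $j\notin X_t$, and it leaves $X_t\cap O$ if $i\in X_t$. A given vertex avoids $K_1,\dots,K_t$ with probability at least $1-\lambda t/n$, independently of $X_0$. So each of the two events has probability at least $(1-\lambda t/n)/2$. Summing over these arcs and using (2), we obtain

$$\mathbb E[\Delta(X_t)]\ge1-\lambda t/n-2\varphi\qquad\text{for }t\le T.$$

We also have $\varphi_{t+1}-\varphi_t\ge(p_1/n)\,\mathbb E[\Delta(X_t)]\ge0$ and $T\ge n/p_1\ge n/\lambda$. Bounding the sum from below by an integral gives

$$\varphi\ge\varphi_0+\frac{p_1}n\sum_{t=0}^{T-1}\Big(1-2\varphi-\frac{\lambda t}n\Big)^+\ge\varphi_0+\frac\kappa2(1-2\varphi)^2.\tag{10}$$

Adding (9) to twice (10) gives $3\varphi\ge1+\kappa(1-2\varphi)^2-n^{-2}$. Suppose that $\varphi<1/3+\kappa/40$. Then $(1-2\varphi)^2>(17/60)^2>0.08$, and so

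$$1+0.075\,\kappa>3\varphi\ge1+0.08\,\kappa-n^{-2}.$$

This is false for large $n$. $\square$

Let $R(\beta)$ be the supremum of the ratios that the (1+1) EA with $\mathsf{pmut}_\beta$ and a random start achieves in expectation, within polynomially many steps, on all sufficiently large weighted digraphs.

**Corollary 15.** We have

$$R(\beta)=\frac13\quad\text{for }1<\beta\le2,\qquad\qquad R(\beta)\ge\frac13+\frac1{40\,\zeta(\beta-1)}\quad\text{for }\beta>2 .$$

Moreover, $R(\beta)\to1/3$ as $\beta\downarrow2$. For $1<\beta\le2$, the corresponding ratio over all non-negative submodular functions is also exactly $1/3$.

*Proof.* The statements for $\beta\le2$ follow from Corollary 11 and from Theorem 7 with Markov's inequality. The bound for $\beta>2$ is Theorem 14, with $T=\mathcal O(n^\beta\log n)$.

For the limit, fix $\gamma$. Choose $L$ so that the right-hand side of (1) exceeds $M$ at $\beta=2$. Then choose $L'$ so that the same expression, with $L'$ in place of $L$, exceeds $\nu^{-1}\ln(2/\gamma)$. By continuity, both inequalities persist for $\beta$ slightly above $2$. For such $\beta$, the failure probability in Theorem 10 is at most $\gamma+o(1)$. Hence $R(\beta)\le(1+4\gamma)/3+\gamma$. $\square$

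## 5 Conclusions

The two parameters of a power-law mutation play different roles in submodular maximization. A longer tail strictly improves the guarantee from an arbitrary start, up to $1/3$. A tail with unbounded mean makes the random start worthless in the worst case, because the weights of the instance can then dictate which variables are settled first. For maximum directed cut, our worst-case results therefore favor $\mathsf{pmut}_\beta$ with $\beta>2$.

This agrees with the experiments in [6], where $\mathsf{pmut}_{3.5}$ ranks first at the larger budget. However, our hard instances need very large $n$, so they do not by themselves explain those experiments.

We leave open whether Theorem 14 extends to all non-negative submodular functions for every $\beta>2$. We also leave open whether the ratio $1/3$ of [6] for symmetric functions under a matroid constraint is tight from a random start.
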